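# Relationships between general dynamic Bayesian networks and independent probabilistic Boolean networks with hidden nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Boolean networks (PBNs) and dynamic Bayesian networks (DBNs) are two standard models of gene regulation. Lähdesmäki, Hautaniemi, Shmulevich and Yli-Harja showed that independent PBNs are equivalent to binary DBNs whose transition network has no within-slice edges. We remove this restriction by allowing hidden nodes, and we determine how many are needed up to an additive constant. Every first-order homogeneous DBN on $n$ binary nodes, with arbitrary within-slice edges, is reproduced exactly and at the same time scale by an independent PBN with at most $2n-\lfloor\log_2 n\rfloor+8$ hidden nodes. For every $n\ge2$, some DBNs require at least $2n-\lfloor\log_2 n\rfloor-3$. If a total variation error $\varepsilon\le2^{-20}$ per step is allowed, the worst-case number is $n+\min\{n,\log_2\log_2(1/\varepsilon)\}$ up to an additive $O(\log n)$. Throughout, the predictors may be arbitrary Boolean functions, and the initial distribution of the hidden nodes is part of the construction.

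**Keywords:** Gene regulatory networks; Probabilistic Boolean networks; Dynamic Bayesian networks; Hidden nodes

## 1. Introduction

Gene expression is usually measured at intervals that are long compared with many regulatory events. Genes may therefore appear to change together, even after conditioning on the previous measurement. A discrete-time model of regulation needs some way of expressing this dependence.

Two model classes are in common use. PBNs [3] extend Kauffman's Boolean networks [2] by drawing the update rules at random. The simplest PBNs are the *independent* ones, in which every gene draws its rule separately. DBNs [4] describe a time step by a directed graph and conditional probability tables, and they express simultaneous dependence by edges within a time slice.

Lähdesmäki et al. [1] related the two classes. Their Theorem 1 identifies independent PBNs with binary DBNs that have no within-slice edges after time zero. Their Theorem 3 treats simultaneous dependence by enlarging both classes, to dependent PBNs and to DBNs with vector-valued nodes. They note that independent PBNs cannot express such dependence, and they use hidden nodes only to translate certain extended PBNs into DBNs. Later work on constructing PBNs has concentrated on minimizing the number of network realizations, with dependent selection allowed; see Fok, Wong and Ching [5] and the references there.

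In this paper we keep the selection independent and ask how many hidden nodes make the equivalence hold for all DBNs. The obvious construction uses one hidden coin per network realization and needs exponentially many. The closest earlier results that we know concern a single stochastic map. Montúfar [6] proved that $2^{n-1}$ product distributions are necessary and sufficient to obtain every distribution on $n$ bits as a mixture. This implies that $n-1$ hidden nodes are necessary in our problem. Merkh and Montúfar [7] approximate arbitrary Markov kernels by feedforward networks of conditionally independent units. Their units are sigmoidal, a stronger restriction than ours, and their networks have exponential width or depth. In our setting only one update is available for each observed transition, and the hidden nodes must prepare the next transition during that same update.

We show that the answer is $2n-\log_2 n+O(1)$, about twice the bound given by mixtures. More generally, consider chains in which each state has at most $D$ possible successors, where $2\le D\le2^{n-1}$. The worst-case number of hidden nodes for these chains is
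$$2\log_2D-\log_2\log_2D+O(1).$$
We also convert dependent PBNs into independent ones while retaining their regulatory rules, and we bound the saving obtained by allowing an error.

Several ingredients are borrowed. We use Walker's alias method [8,9] and the checksum classes of Graham and Sloane [10]. Star-shaped sets of binary words, treated in a suitable order, have been used to study Boltzmann machines [11,12]. Our approximate construction uses greedy splitting into geometric weights (compare [13,14]) and the classical independence of the binary digits of a geometric variable (see [15]).

Section 2 defines the models. Section 3 gives the constructions and Section 4 the matching lower bound. Section 5 treats approximation. Sections 6 and 7 describe consequences and open questions.

## 2. Network models

Write $\mathbb B=\{0,1\}$. Logarithms are to base 2, and $|v|$ is the number of ones in a word $v$. A *product distribution* on $\mathbb B^s$ is the law of $s$ independent bits, some of which may be constant. The image of a distribution $P$ under a map $g$ is written $g(P)$.

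### 2.1. Probabilistic Boolean networks

A PBN on $n$ nodes has an initial distribution on $\mathbb B^n$ and a distribution over *realizations* $\mathbf f=(f^{(1)},\dots,f^{(n)})$, whose components are Boolean functions called *predictors*. At each step a realization is drawn afresh, and $\mathbf X(t+1)=\mathbf f(\mathbf X(t))$. The PBN is *independent* if the $n$ predictors are drawn independently. As in [1], the initial distribution is arbitrary.

We use Theorem 1 of [1] in the following form.

> A transition matrix on $\mathbb B^n$ belongs to an independent PBN if and only if each of its rows is a product distribution.

Necessity is immediate. For sufficiency, let $p_i(x)$ be the probability that node $i$ becomes 1 from state $x$. Node $i$ then uses the predictor $x\mapsto\mathbf 1[\xi_i\le p_i(x)]$, where the $\xi_i$ are independent and uniform on $(0,1]$. Only finitely many predictors arise.

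### 2.2. Dynamic Bayesian networks

Our DBNs are first-order and homogeneous, with $n$ observed binary nodes per slice. The parents of a node may lie in the previous slice or in its own slice, subject to acyclicity. Discrete-valued nodes are included through their binary encodings.

Such a DBN defines a Markov chain on $\mathbb B^n$, with an initial distribution $\mu$ and a transition matrix $K$. By the chain rule, every Markov chain on $\mathbb B^n$ arises in this way, including that of any dependent PBN. The *successors* of $x$ are the states $z$ with $K(x,z)>0$.

### 2.3. Hidden nodes

Consider an independent PBN with state $(\mathbf X(t),\mathbf H(t))\in\mathbb B^n\times\mathbb B^h$. It *represents* $(\mu,K)$ *with $h$ hidden nodes* if, for all $T$ and all $x_0,\dots,x_T$,
$$\Pr\{\mathbf X(0)=x_0,\dots,\mathbf X(T)=x_T\}=\mu(x_0)\prod_{t=1}^TK(x_{t-1},x_t).$$
Thus the observed nodes are the genes themselves, and there are no intermediate time steps. The case $h=0$ is the setting of Theorem 1 of [1].

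For $D\ge2$ and $m=\lceil\log D\rceil$, put
$$\varphi(D)=\min\{2m+1,\;2m-\lfloor\log m\rfloor+8\},$$
and let $\varphi(1)=0$.

## 3. Relationships between general DBNs and independent PBNs

The construction separates a static sampling problem from the dynamics. A *sampler for $D$ outcomes with $q+s$ bits* is a product distribution $\nu$ on $\mathbb B^q$ with the following property. For every distribution $\pi$ on at most $D$ outcomes, there are product distributions $P_u$ on $\mathbb B^s$, indexed by $u\in\mathbb B^q$, and a decoding map $g$ such that
$$\pi=g\Big(\sum_u\nu(u)P_u\Big).\tag{1}$$
It is essential that $\nu$ does not depend on $\pi$ and that $g$ does not depend on $u$. When constructing samplers we may assume that there are exactly $M=2^m$ outcomes, by adding outcomes of probability zero.

### 3.1. A sampler as an independent PBN

Suppose that each state has at most $D$ successors and that a sampler for $D$ outcomes is given. Apply (1) to each row $K(x,\cdot)$, obtaining $g_x$ and $P_{x,u}$. Put $\bar P_x=\sum_u\nu(u)P_{x,u}$.

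The hidden state is $\mathbf H=(\mathbf S,\mathbf U)\in\mathbb B^s\times\mathbb B^q$. From the state $(x,y,u)$, let $z=g_x(y)$ and update
$$\mathbf X(t+1)=z,\qquad \mathbf S(t+1)\sim P_{z,u},\qquad \mathbf U(t+1)\sim\nu,\tag{2}$$
with the two draws independent. Since $z$ is a function of the current state, every row of this transition matrix is a product distribution. Hence (2) defines an independent PBN.

Draw $\mathbf X(0)$ from $\mu$, and then $\mathbf H(0)$ from $\bar P_{\mathbf X(0)}\otimes\nu$. We claim that, for every $t$,
$$\text{given }\mathbf X(0),\dots,\mathbf X(t),\text{ the pair }(\mathbf S(t),\mathbf U(t))\text{ has law }\bar P_{\mathbf X(t)}\otimes\nu.\tag{3}$$
Assume (3) at time $t$. By (1), the conditional law of $\mathbf X(t+1)$ is $K(\mathbf X(t),\cdot)$. Moreover, $\mathbf X(t+1)$ is a function of $\mathbf X(t)$ and $\mathbf S(t)$. So $\mathbf U(t)$ still has law $\nu$ after we also condition on $\mathbf X(t+1)$. Averaging (2) over $\mathbf U(t)$ gives (3) at time $t+1$.

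The induction also shows that $\mathbf X$ has transition matrix $K$ given its entire past. A sampler with $q+s$ bits therefore gives a representation with $q+s$ hidden nodes.

### 3.2. A sampler with $2m+1$ bits

The alias method [8,9] rests on the following fact.

**(A)** A nonnegative vector with at most $J$ coordinates and total mass $Jw$ is a sum of $J$ nonnegative vectors, each of mass $w$ and with at most two nonzero coordinates.

To see this, pad the vector to exactly $J$ coordinates. The case $J=1$ is trivial. If $J>1$, the smallest coordinate is at most $w$ and some other coordinate is at least $w$. Form a piece from all of the first and enough of the second, delete the first coordinate, and use induction.

Apply (A) to $\pi$ with $J=M$ and $w=1/M$, and let $\nu$ be uniform on $\mathbb B^m$. Give the piece numbered $u$ the two words $(u,0),(u,1)\in\mathbb B^{m+1}$, and decode them as its outcomes. Every distribution on two adjacent words is a product distribution. We have obtained a sampler with $m+(m+1)$ bits.

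**Example 1.** The first column of Table 4 in [1] assigns probabilities $0.1,0.5,0.2,0.2$ to the outcomes $00,01,10,11$. This is not a product distribution. Let $P_u$ produce the word $(u,1)$ with probability $0.6,0.2,0.2,1$ for $u=00,01,10,11$, respectively, and $(u,0)$ otherwise. Decode every $(u,1)$ as $01$. Decode $(u,0)$ as $00,10,11,01$, respectively. With $u$ uniform, this gives the required column. Treating the other columns in the same way and applying (2) yields an independent PBN with five hidden nodes.

### 3.3. Product distributions on stars

In Section 3.2 each $P_u$ uses only one free probability. To save $\log m$ nodes, we make a single product distribution set about $m/2$ probabilities. The difficulty is that it then also puts mass on words that it was not meant to control.

Let $m\ge256$, $M=2^m$, $k=m+3$ and $G=\lceil2M/k\rceil$. Then $G\le2M/m$. Fix $w>0$ and put $\theta=w/(4k)$. Suppose that at most $M$ *targets* in $[0,\theta]$ are given. We construct $G$ product distributions, each of weight $w$, that place exactly these masses on distinct words of $\mathbb B^k$.

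*The stars.* At least $2^{k-1}=4M$ words have $|v|\ge k/2$. Among them, at least $4M/(k+1)\ge G$ have the same checksum
$$\sum_{i=1}^k i\,v_i \pmod{k+1}.$$
Choose $G$ of these and call them *centers*. The *leaves* of a center $v$ are the words $v-e_i$ with $v_i=1$.

The checksum of a leaf determines $i$ and differs from the checksum of the centers. So a leaf belongs to only one center and is not itself a center. There are at least $Gk/2\ge M$ leaves. Pad the list of targets with zeros, and assign a target $\tau(y)$ to each leaf $y$ so that
$$|y'|>|y|\quad\Longrightarrow\quad\tau(y')\le\tau(y).\tag{4}$$

For any word $y$ and any $j\ge2$, the number of centers obtained by changing $j$ zeros of $y$ to ones is at most
$$\frac1j\binom{k}{j-1}\le\frac{k^{j-1}}{j!}.\tag{5}$$
Indeed, the changed positions have a prescribed sum modulo $k+1$, so any $j-1$ of them determine the last.

*One star.* Fix a center $v$, and numbers $c_i\in[0,\theta]$ for the positions with $v_i=1$. The equation
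$$Z=\prod_{i:v_i=1}(1+Zc_i/w)$$
has a solution $Z\in[1,2]$. This follows from the intermediate value theorem, since the right side is at least 1 at $Z=1$ and at most $e^{1/2}<2$ at $Z=2$.

Put $o_i=Zc_i/w\le1/(2k)$. Let $P_v$ start from $v$ and independently turn off each of its ones, the one in position $i$ with probability $o_i/(1+o_i)$. The probability of turning off exactly the set $J$ is $Z^{-1}\prod_{i\in J}o_i$. Consequently,
$$wP_v(v-e_i)=c_i,\qquad wP_v\Big(v-\sum_{l\in J}e_l\Big)\le c_i(2k)^{1-|J|}\quad\text{for each }i\in J.\tag{6}$$

*All stars.* Process the centers in order of decreasing $|v|$. We maintain that the number $c_i$ chosen for each leaf lies between zero and its target.

Let $y=v-e_i$ be a leaf of the current center. Any other center that can put mass on $y$ has at least $|y|+2$ ones, so it has already been processed. Its leaves have more ones than $y$, so by (4) their targets are at most $\tau(y)$. By (5) and (6), the total mass $\ell(y)$ that these centers put on $y$ satisfies
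$$\ell(y)\le\tau(y)\sum_{j\ge2}\frac{k^{j-1}}{j!}(2k)^{1-j}=\tau(y)\sum_{j\ge2}\frac{2^{1-j}}{j!}\le\tau(y).$$
Choose $c_i=\tau(y)-\ell(y)$. Then $y$ receives exactly $\tau(y)$, and later centers add nothing to it.

A word that is not a leaf receives at most $w$ from its own distribution, if it is a center. It receives nothing from centers at distance one. By the same sum, it receives at most $\theta$ from all other centers. We have proved the following.

**Lemma 2.** *Let $m\ge256$, $M=2^m$, $k=m+3$ and $w>0$. Given at most $M$ targets in $[0,w/(4k)]$, there are $G\le2M/m$ product distributions on $\mathbb B^k$ with the following property. The sum of these distributions, multiplied by $w$, gives each target exactly to a separate word and gives every other word mass at most $2w$.*

### 3.4. A sampler with $2m-\lfloor\log m\rfloor+8$ bits

Continue to assume $m\ge256$. Set
$$r=m+3-\lfloor\log m\rfloor,\qquad R=2^r,\qquad\eta=1/m.$$
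Then $8M/m\le R\le M/2$, and so $G\le R/4$.

Let $\nu$ consist of $r$ fair bits and one bit that equals 1 with probability $\eta$. It has $R$ *heavy* indices of weight $W=(1-\eta)/R$ and $R$ *light* indices of weight $w=\eta/R$. As before, $\theta=w/(4k)=1/(4kmR)$.

We take $s=m+4$. Inside $\mathbb B^s$, reserve three disjoint subcubes, of dimensions $m$, $k$ and $m$, for the three steps below. Order the outcomes so that $\pi_1\ge\dots\ge\pi_M$.

*Step 1: the heavy indices.* In the first subcube, encode outcome $z$ by the binary expansion of $z-1$. Let $b=2^{\lfloor m/3\rfloor}$, so that $b^3\le M$. We subtract pieces of mass $W$ from $\pi$.

- For each of the first $b^2$ outcomes, subtract as many point masses as fit.
- Divide the other outcomes into consecutive blocks of length $b$. For each block, subtract as many pieces uniform on that block as fit.

Each block is a subcube, so each piece is $W$ times a product distribution.

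Let $E$ be the total mass that remains. Each of the first $b^2$ outcomes retains less than $W$. A block retains at most $W$ plus $b$ times the difference between its largest and smallest probabilities. These differences sum to at most $\pi_{b^2+1}\le b^{-2}$. Since $W\le m/(8M)$,
$$E\le b^2W+\frac MbW+\frac1b\le\frac{1+m/4}{b}\le\frac1{32km}.\tag{7}$$
The last inequality follows from $b\ge64m^3$, which holds for $m\ge256$. By (7), at most $E/\theta\le R/8$ outcomes retain more than $\theta$.

We have subtracted $(1-E)/W$ pieces. This exceeds $R$ by the nonnegative integer $(\eta-E)/W$, so the surplus must be returned. The first $R/8$ outcomes have total probability at least $R/(8M)\ge\eta$. As $b$ divides $R/8$, each piece lies entirely inside or entirely outside this set. The pieces inside have total mass at least $\eta-E$, so we can return the whole surplus from among them.

Assign the remaining $R$ pieces to the heavy indices. The unmet part $\rho$ of $\pi$ is nonnegative and has total mass $\eta=Rw$. Let $Q$ consist of the first $R/8$ outcomes and all outcomes that retained more than $\theta$. Then
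$$|Q|\le R/4,\qquad\rho(z)\le\theta\quad\text{for }z\notin Q.$$

*Step 2: the stars.* In the second subcube, apply Lemma 2 to the targets $\rho(z)$, $z\notin Q$, using $G$ light indices. Decode the word carrying $\rho(z)$ as $z$. Every outcome outside $Q$ now has exactly its required probability.

Decode the other words of this subcube one at a time as outcomes in $Q$, never exceeding an outcome's unmet mass. This is always possible. The stars have total mass $Gw$, so the total unmet mass on $Q$ never falls below
$$(R-G)w\ge3Rw/4\ge3w|Q|.$$
Hence some outcome of $Q$ always has room for the next word, whose mass is at most $2w$.

*Step 3: the remaining light indices.* The unmet mass is now exactly $(R-G)w$. It is supported on $|Q|\le R-G$ outcomes. Split it into $R-G$ pieces by (A). Give each piece a light index and its own pair of adjacent words in the third subcube. There is room because $2R\le M$. Decode all unused words arbitrarily.

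Equation (1) now holds exactly. The distribution $\nu$ depends only on $m$, and the number of bits is
$$(r+1)+(m+4)=2m-\lfloor\log m\rfloor+8.$$
For $m<256$, the sampler of Section 3.2 already uses no more bits than this. Thus there is a sampler with $\varphi(D)$ bits for every $D$, the case $D=1$ being trivial. Section 3.1 gives our main result.

**Theorem 3.** *Every first-order homogeneous DBN on $n$ binary nodes, with arbitrary within-slice edges and at most $D$ successors per state, is represented by an independent PBN with $\varphi(D)$ hidden nodes. In particular, $2n-\lfloor\log n\rfloor+8$ hidden nodes always suffice.*

### 3.5. A dependent PBN as an independent PBN

For a dependent PBN we can also retain the original rules. As in [1], suppose that the nodes consist of independent nodes and of $d$ groups, with different groups selecting their predictors independently. Let group $j$ have $N_j$ joint realizations.

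Apply (1) to the selection distribution of group $j$, obtaining $\nu$, $P_u$ and $g$. Add a module of $\varphi(N_j)$ hidden nodes that evolves by
$$\mathbf S(t+1)\sim P_{\mathbf U(t)},\qquad\mathbf U(t+1)\sim\nu.$$
Start it from $(\sum_u\nu(u)P_u)\otimes\nu$, independently of everything else. The variables $g(\mathbf S(t))$, $t\ge0$, are then independent, and each has the selection distribution of the group.

Give each node in the group a single predictor, which evaluates that node's function in realization $g(\mathbf S(t))$ at $\mathbf X(t)$. All rows of the resulting transition matrix are product distributions, and the observed process has the original law.

**Theorem 4.** *A PBN with mutually independent groups having $N_1,\dots,N_d$ realizations is represented by an independent PBN with $\sum_j\varphi(N_j)$ hidden nodes. Its independent nodes are unchanged. Every other observed node reads only its original parents and its group's module, and each module reads only itself.*

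## 4. The necessary number of hidden nodes

Let $2\le D\le2^{n-1}$, and let $C$ be a set of $D$ words of $\mathbb B^n$ with an even number of ones. For a strictly positive distribution $\pi$ on $C$, let $K_\pi$ have every row equal to $\pi$. This is the transition matrix of a dependent PBN with $D$ constant realizations. Fix any initial distribution.

Suppose that an independent PBN with $h$ hidden nodes reproduces the law of $(\mathbf X(0),\mathbf X(1),\mathbf X(2))$. Condition on a value of $\mathbf X(0)$ that has positive probability.

A product distribution supported on $C$ is a point mass, because a nonconstant coordinate would give positive probability to words of both parities. This is the observation behind the mixture bound of [6], and we apply it at two consecutive steps. Every full state that occurs with positive probability at time 0 or 1 determines the next observed state.

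In particular, $\mathbf X(1)$ is a function of $\mathbf H(0)$. Some $x\in C$ therefore arises from only $I$ values of $\mathbf H(0)$, where $1\le I\le2^h/D$. Given $\mathbf X(1)=x$, the law of $\mathbf H(1)$ is a mixture of $I$ product distributions, and $\mathbf X(2)$ is a function of $\mathbf H(1)$. Hence
$$\pi=g\Big(\sum_{a=1}^I\lambda_aP_a\Big)\tag{8}$$
for a map $g:\mathbb B^h\to C$, mixture weights $\lambda_a$, and product distributions $P_a$ on $\mathbb B^h$.

For fixed $g$ and $I$, the right side of (8) is a polynomial function of $I(h+1)-1$ real parameters. If $(h+1)2^h<D^2$, this number is less than $D-1$. The image then has measure zero in the simplex of distributions on $C$. There are only finitely many choices of $g$ and $I$. So for almost every $\pi$, any representation satisfies
$$(h+1)2^h\ge D^2.\tag{9}$$

If $h<2\log D-\log\log D-1$, then $h+1<2\log D$ and $2^h<D^2/(2\log D)$, which contradicts (9). We conclude the following.

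**Theorem 5.** *Let $2\le D\le2^{n-1}$. For almost every distribution $\pi$ on $C$, an independent PBN that reproduces even the first three slices of the chain with matrix $K_\pi$ has at least*
$$2\log D-\log\log D-1$$
*hidden nodes.*

Since $\varphi(D)\le2\log D-\log\log D+11$, Theorem 3 is optimal up to an additive constant throughout this range of $D$. The same is true of Theorem 4 for a single group. Taking $D=2^{n-1}$ in Theorem 5 and rounding gives the unrestricted case.

**Corollary 6.** *For $n\ge2$, let $h(n)$ be the least number of hidden nodes with which independent PBNs represent all first-order homogeneous DBNs on $n$ binary nodes. Then*
$$2n-\lfloor\log n\rfloor-3\;\le\;h(n)\;\le\;2n-\lfloor\log n\rfloor+8.$$

The zeros in $K_\pi$ are not essential. For fixed $h$, the attainable laws of three slices are the continuous image of a compact parameter set, and so they form a closed set. The lower bound therefore holds in a neighborhood of each hard chain. Such a neighborhood contains chains whose transition probabilities are all positive.

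## 5. Extensions to approximate representations

Say that a network *$\varepsilon$-represents* a chain if, for every $T\ge0$, their laws of $(\mathbf X(0),\dots,\mathbf X(T))$ are within total variation distance $T\varepsilon$. In this section $0<\varepsilon\le2^{-20}$, $D\ge2$, and
$$L=\log(1/\varepsilon),\qquad\Lambda=\min\{L,D\}.$$

### 5.1. A sufficient number of hidden nodes

Let $h=\lceil\log(DL)\rceil$ and $\beta=1-1/D$. Given a distribution on at most $D$ outcomes, subtract the weights $(1-\beta)\beta^j$, for $j=0,\dots,2^h-1$ in turn, each from an outcome with the largest remaining mass. Before step $j$, the total remaining mass is $\beta^j$. Its largest entry is at least $\beta^j/D$, so the weight fits. The final remainder is $\beta^{2^h}\le e^{-L}\le\varepsilon$.

Thus every row of $K$ is within $\varepsilon$ of the image, under some map $g_x$, of the distribution proportional to $\beta^j$ on $\{0,\dots,2^h-1\}$. The binary digits of this distribution are independent, with digit $i$ having odds $\beta^{2^i}$.

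Draw these digits afresh as $\mathbf H(t)$ at every time, and put $\mathbf X(t+1)=g_{\mathbf X(t)}(\mathbf H(t))$. Coupling this chain with the given one, step by step, shows that it is an $\varepsilon$-representation.

### 5.2. A necessary number of hidden nodes

Take $C$ and $K_\pi$ as in Section 4, with $\mathbf X(0)=\mathbf 0$. Let $\Delta$ be the simplex of distributions on $C$. Let $\Delta'$ consist of those whose entries are all at least $1/(2D)$. Suppose that $h$ hidden nodes suffice to $\varepsilon$-represent the chain for every $\pi\in\Delta'$.

*Making the observed updates deterministic.* Let $P$ be a product distribution on $\mathbb B^n$ with a most likely word $z$. Let $p_i\le1/2$ be the probability that coordinate $i$ differs from $z_i$. Then
$$1-P(z)\le1-\prod_i(1-2p_i)=2P\{\text{parity differs from that of }z\}\le2P\{\text{odd parity}\}.$$
The last step is an equality if $z$ is even. If $z$ is odd, it holds because the parity agrees with that of $z$ with probability at least $1/2$.

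In the given network, $\mathbf X(1)$ and $\mathbf X(2)$ are odd with probabilities at most $\varepsilon$ and $2\varepsilon$. Replace every observed update by a most likely word. This changes the first two steps with probability at most $6\varepsilon$. The new law $\Gamma$ of $(\mathbf X(1),\mathbf X(2))$ is therefore within $8\varepsilon$ of $\pi\otimes\pi$.

Now $\mathbf X(1)$ takes at most $2^h$ values. Thus $(D-2^h)/(2D)\le8\varepsilon$, which gives
$$2^h\ge D/2.\tag{10}$$

*Finding a small mixture.* At least half of the words $x\in C$ arise from at most $I=\lfloor2^{h+1}/D\rfloor$ values of $\mathbf H(0)$. These words have total $\pi$-mass at least $1/4$.

Let $\delta_x$ be the total variation distance between $\Gamma(\cdot\mid x)$ and $\pi$, with $\delta_x=1$ if $x$ has probability zero under $\Gamma$. The triangle inequality gives
$$\pi(x)\delta_x\le\|\Gamma(x,\cdot)-\pi(x)\pi\|_1.$$
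Summing, we obtain $\sum_x\pi(x)\delta_x\le16\varepsilon$. One of the words just described therefore has $\delta_x\le64\varepsilon<1$. So $\pi$ is within $64\varepsilon$ of a distribution of the form (8). Here any values of $g$ outside $C$ may be redirected into $C$, which does not increase the distance.

*Counting.* A distribution of the form (8) is the law of a function of at most $p=I(h+1)$ independent coins: $I-1$ coins select the component, and $Ih$ coins supply the components' bits. Rounding each bias down to a multiple of $\varepsilon/p$ changes this law by at most $\varepsilon$. Hence $\Delta'$ is covered by at most
$$D^{2^h}(2p/\varepsilon)^p$$
total variation balls of radius $65\varepsilon$.

Each ball lies in a translate of $65\varepsilon(\Delta-\Delta)$. The Rogers–Shephard inequality [16] states that $\operatorname{vol}(A-A)\le\binom{2d}{d}\operatorname{vol}(A)\le4^d\operatorname{vol}(A)$ for a convex body $A$ of dimension $d$. Also, $\operatorname{vol}\Delta'=2^{1-D}\operatorname{vol}\Delta$. Comparing volumes and taking logarithms gives
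$$2^h\log D+p(L+\log(2p))\ge(D-1)(L-\log520)\ge DL/4.$$

If the first term on the left is at least $DL/8$, then $2^h\ge D\Lambda/(8\log D)$.

Otherwise the second term is at least $DL/8$. Either $p\ge D$, or else $\log(2p)\le D$ and $p\ge DL/(8(L+D))$. In both cases $p\ge\Lambda/16$, and so $(h+1)2^h\ge D\Lambda/32$. If $h+1\le2\log D$, this gives
$$2^h\ge\frac{D\Lambda}{64\log D}.\tag{11}$$
If $h+1>2\log D$, then $2^h>D^2/2$, and (11) holds again.

Thus (11) holds in all cases. Together with (10), Section 5.1 and Theorem 3, this proves the following.

**Theorem 7.** *Let $2\le D\le2^{n-1}$ and $0<\varepsilon\le2^{-20}$. The least $h$ such that independent PBNs with $h$ hidden nodes $\varepsilon$-represent all chains on $\mathbb B^n$ with at most $D$ successors per state satisfies*
$$\log D+\max\Big\{0,\log\frac{\Lambda}{\log D}\Big\}-6\;\le\;h\;\le\;\min\{\lceil\log(DL)\rceil,\varphi(D)\}.$$
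*The upper bound also holds for $2^{n-1}<D\le2^n$.*

For unrestricted DBNs on $n\ge2$ nodes, the worst-case number is therefore $n+\min\{n,\log L\}$ up to an additive $O(\log n)$. It is $n+O(1)$ for fixed $\varepsilon$, and $2n-\log n+O(1)$ once $L\ge2^n$.

## 6. Benefits of the relationships

### 6.1. Benefits for DBNs

Every independent PBN is a binary DBN without within-slice edges after time zero. Theorem 3 thus removes all such edges from a DBN at the cost of fewer than $2n+2$ hidden nodes. Every probability concerning the observed trajectory is preserved.

The theorem also applies when the DBN already has $l$ hidden binary nodes. Applying it to all $n+l$ nodes gives an independent PBN with $l+\varphi(2^{n+l})$ hidden nodes. Once hidden nodes are allowed on both sides, independent PBNs and finite-state DBNs therefore describe the same processes.

### 6.2. Benefits for PBNs

By Theorem 4, computations formulated for independent PBNs can be applied to dependent ones after adding hidden modules. These modules never read the genes. Forcing a gene to a value therefore has the same effect in both networks.

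The construction of Theorem 3 does not in general have this property, because its hidden nodes anticipate the next observed state. It preserves the joint distribution, which is the notion of equivalence used in [1].

## 7. Discussion

The restriction on within-slice edges in the equivalence between DBNs and independent PBNs can be removed, and the worst-case cost is $2n-\log n+O(1)$ hidden nodes. The proofs explain the factor of two. The hidden state must hold the next observation, which takes about $n$ bits. It must also hold enough randomness to select among the roughly $2^n/n$ product distributions needed to prepare the observation after that.

Our results count nodes. The predictors in Theorem 3 may have many inputs and large truth tables, and we do not determine the cost when their in-degree is bounded or when they must be canalizing. The lower bounds concern the worst case, and particular networks may need far fewer hidden nodes. Finally, at intermediate accuracies the bounds of Theorem 7 differ by up to $\log\log D+O(1)$, and closing this gap remains open.

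## References

1. H. Lähdesmäki, S. Hautaniemi, I. Shmulevich, O. Yli-Harja, Relationships between probabilistic Boolean networks and dynamic Bayesian networks as models of gene regulatory networks, Signal Processing 86 (2006) 814–834.
2. S.A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, J. Theoret. Biol. 22 (1969) 437–467.
3. I. Shmulevich, E.R. Dougherty, S. Kim, W. Zhang, Probabilistic Boolean networks: a rule-based uncertainty model for gene regulatory networks, Bioinformatics 18 (2002) 261–274.
4. N. Friedman, K. Murphy, S. Russell, Learning the structure of dynamic probabilistic networks, Proc. UAI (1998) 139–147.
5. C.H. Fok, C.-W. Wong, W.-K. Ching, A discrete perspective towards the construction of sparse probabilistic Boolean networks, arXiv:2407.11543.
6. G. Montúfar, Mixture decompositions of exponential families using a decomposition of their sample spaces, Kybernetika 49 (2013); arXiv:1008.0204.
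7. T. Merkh, G. Montúfar, Stochastic feedforward neural networks: universal approximation, arXiv:1910.09763.
8. A.J. Walker, An efficient method for generating discrete random variables with general distributions, ACM Trans. Math. Software 3 (1977) 253–256.
9. R.A. Kronmal, A.V. Peterson, On the alias method for generating random variables from a discrete distribution, Amer. Statist. 33 (1979) 214–218.
10. R.L. Graham, N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Trans. Inform. Theory 26 (1980) 37–43.
11. G. Montúfar, N. Ay, K. Ghazi-Zahedi, Geometry and expressive power of conditional restricted Boltzmann machines, arXiv:1402.3346.
12. G. Montúfar, J. Rauh, Hierarchical models as marginals of hierarchical models, arXiv:1508.03606.
13. B. Jones, J.G. Carlsson, Minimum size generating partitions and their application to demand fulfillment optimization problems, preprint, 2019.
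14. C.T. Li, Efficient approximate minimum entropy coupling of multiple probability distributions, arXiv:2006.07955.
15. G. Marsaglia, Random variables with independent binary digits, Ann. Math. Statist. 42 (1971) 1922–1929.
16. C.A. Rogers, G.C. Shephard, The difference body of a convex body, Arch. Math. 8 (1957) 220–233.
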